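# Variable selection for support vector machines at the optimal signal strength

Claude

*Autonomous unpublished manuscript*

**Summary.** Non-convex penalties allow the support vector machine (SVM) to select covariates while it fits a classifier. Zhang, Wu, Wang and Li (2016) showed that the oracle estimator is one local minimizer of the penalized hinge loss when the smallest of the $q$ non-zero coefficients dominates $q\log(p)\log(n)/\sqrt n$. We prove that it is the global minimizer, that there is no other sparse local minimizer, and that the local linear approximation algorithm reaches it from every sparse starting point. For Gaussian designs, including the Fisher and probit models, a signal of order $\sqrt{\log(p\vee n)/n}$ suffices, so that $q$ may be of order $n/\log(p\vee n)$. For sub-Gaussian designs with a Lipschitz Hessian, a further term of order $q/n$ appears, up to logarithms. Lower bounds for arbitrary selection rules show that the first rate is optimal and that the second is optimal up to logarithms. In particular, consistent selection over the larger class is impossible beyond about $n^{2/3}$ relevant covariates.

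*Keywords:* Global minimizer; Local linear approximation; Minimax lower bound; Non-convex penalty; Oracle property; Support vector machines

## 1. Introduction

In many classification problems the number $p$ of covariates far exceeds the sample size $n$, and only $q$ of them enter the best linear rule. Adding the SCAD penalty (Fan and Li, 2001) or the MCP (Zhang, 2010) to the hinge loss is a standard way to find these covariates. The main theoretical question is how large the smallest non-zero coefficient $\tau$ must be for the result to equal the oracle estimator, which is the SVM fitted to the relevant covariates alone.

Zhang *et al.* (2016) proved that the oracle estimator is a local minimizer if $\tau\gg q\log(p)\log(n)/\sqrt n$. Extending Fan *et al.* (2014), they also showed that the local linear approximation (LLA) algorithm of Zou and Li (2008) finds it when $p=o(\sqrt n)$. Peng *et al.* (2016) removed the restriction on $p$ through an $L_2$-error bound of order $\sqrt{q\log(p)/n}$ for the initial estimator, and Dedieu (2019) sharpened the logarithm. That route requires $\tau$ to exceed the $L_2$-error.

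Weaker signals have been treated for losses with curvature. Zhang and Zhang (2012) studied global minimizers for least squares. Zhang (2013), Fan *et al.* (2018) and Pan *et al.* (2021) analysed repeated reweighting, and Tan *et al.* (2022) did so for quantile regression after smoothing the loss. Pan *et al.* (2021) noted that their theory excludes the hinge loss and left that case open.

In this paper we treat the hinge loss itself. Table 1 compares the results, with $N=\max(n,p)$. Its last column ignores logarithms and takes $p$ polynomial in $n$ and $\tau\asymp q^{-1/2}$, the strongest signal that a bounded coefficient vector permits.

**Table 1.** Signal requirements for the non-convex penalized SVM

| Result | Conclusion | Order required of $\tau$ | Largest $q$ |
|---|---|---|---|
| Zhang *et al.* (2016) | Local minimizer; LLA if $p=o(\sqrt n)$ | $q\log(p)\log(n)/\sqrt n$ | $n^{1/3}$ |
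| Peng *et al.* (2016) | LLA | At least $\sqrt{q\log(p)/n}$ | At most $n^{1/2}$ |
| Theorem 2, Lipschitz Hessian | Global minimizer; LLA | $\sqrt{\log(N)/n}+(q/n)\log^4(en/q)$ | $n^{2/3}$ |
| Theorem 2, Gaussian design | Global minimizer; LLA | $\sqrt{\log(N)/n}$ | $n$ |

The Gaussian result is the most delicate. Uniform laws of large numbers reveal curvature in the empirical hinge loss only at scales above $q/n$, and the signal may be much smaller than this. We obtain curvature below that scale by translating the data and using the dual solution of the translated SVM as a certificate for the original problem. Theorem 3 shows that some structure of this kind is necessary: without it, no method avoids the term $q/n$.

Section 2 sets out the problem and Section 3 states the results. Section 4 concerns implementation and Section 5 discusses what remains open. Proofs are in Appendix A.

## 2. Non-convex penalized support vector machines

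Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $n\ge3$, $Y\in\{1,-1\}$ and $X=(1,X^{*\top})^\top$ has coordinates indexed by $0,\dots,p$. Fix $w\in(0,1)$, and let $W=w$ if $Y=1$ and $W=1-w$ otherwise. With $U=YX$, define
$$L(\beta)=\mathbb E\{W(1-U^\top\beta)_+\},\qquad L_n(\beta)=n^{-1}\sum_{i=1}^nW_i(1-U_i^\top\beta)_+ .$$
Let $\beta^0$ minimize $L$, and put
$$A=\{j\ge1:\beta^0_j\ne0\},\quad A_0=A\cup\{0\},\quad q=|A|,\quad \tau=\min_{j\in A}|\beta_j^0| .$$
We assume that $1\le q\le n$. Write $\mathbb R^J$ for the vectors supported on $J$, $e_j$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean or operator norm.

An *oracle estimator* is any minimizer of $L_n$ over $\mathbb R^{A_0}$, and $L_n^*$ denotes the minimum. We do not assume that the minimizer is unique.

The penalized objective is
$$Q(\beta)=L_n(\beta)+\sum_{j=1}^pp_\lambda(|\beta_j|).$$
We use the penalty class of Zhang *et al.* (2016), which contains SCAD and the MCP.

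*Assumption 1.* The function $p_\lambda$ is concave and non-decreasing on $[0,\infty)$, is continuously differentiable on $(0,\infty)$, and has $p_\lambda(0)=0$.

*Assumption 2.* For a fixed $a>1$, we have $p'_\lambda(0):=p_\lambda'(0+)=\lambda$, $p'_\lambda(t)\ge\lambda-t/a$ on $(0,a\lambda)$ and $p'_\lambda(t)=0$ on $[a\lambda,\infty)$.

An *LLA sequence* is any sequence satisfying
$$\beta^{(t+1)}\in\arg\min_\beta\Big\{L_n(\beta)+\sum_{j=1}^pp'_\lambda(|\beta_j^{(t)}|)\,|\beta_j|\Big\}.\tag{1}$$

## 3. Oracle property

### 3.1. Regularity conditions

Put $m=n/\log N$. Let $\mathcal V_k$ be the set of vectors with at most $k$ non-zero coordinates outside $A_0$. Fix $K\ge2$ and $\alpha\in[0,1]$.

*Condition 1.* $\mathbb E\exp\{(v^\top X/K)^2\}\le2$ for every unit vector $v\in\mathcal V_m$.

*Condition 2.* For each $J\supseteq A_0$ with $|J\setminus A_0|\le m$, the restriction of $L$ to $\mathbb R^J$ is twice continuously differentiable on $\|\beta-\beta^0\|<1/K$. Its Hessian $H_J(\beta)$ has eigenvalues in $[1/K,K]$ there.

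*Condition 3.* For the same $J$ and $\beta$, $\|H_J(\beta)-H_J(\beta^0)\|\le K\|\beta-\beta^0\|^\alpha$.

*Condition 4.* With $T=X^\top\beta^0$, we have $X=\nu_0+\nu_1T+G$ for fixed vectors $\nu_0$ and $\nu_1$, where $G\sim N(0,\Gamma)$ is independent of $(Y,T)$. The null space of $\Gamma$ is $\mathrm{span}(e_0,\beta^0)$, and its other eigenvalues lie in $[1/K,K]$.

We consider two cases, each with its own noise level $\varepsilon$.

- In the *Gaussian case*, conditions 1, 2 and 4 hold, and $\varepsilon=\sqrt{\log(N)/n}$.
- In the *general case*, conditions 1–3 hold, and
$$\varepsilon=\sqrt{\frac{\log N}{n}}+\Big(\frac qn\Big)^{(1+\alpha)/2}+\frac qn\log^4\Big(\frac{en}q\Big).$$

*Remark 1.* Condition 3 with $\alpha=0$ follows from condition 2. Even then $\varepsilon$ is only of order $\sqrt{(q+\log N)/n}$. Our conditions and those of Zhang *et al.* (2016) are not nested. We require joint sub-Gaussian tails and Hessian bounds on a fixed neighbourhood in larger submodels. In the general case we require neither a joint density nor general position, and Theorem 1 uses only submodels with at most one irrelevant covariate.

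*Remark 2.* The Fisher and probit models belong to the Gaussian case. Let $\Sigma$ have eigenvalues bounded away from $0$ and $\infty$.

- In the Fisher model, $X^*\mid Y=y\sim N(\mu_y,\Sigma)$, with bounded $\|\mu_y\|$, fixed class probabilities and a fixed Mahalanobis distance. Put $\theta=\Sigma^{-1}(\mu_1-\mu_{-1})$.
- In the probit model, $X^*\sim N(0,\Sigma)$ and $\Pr(Y=1\mid X)=\Phi(\theta_0+\theta^\top X^*)$, with $\theta_0$ and $\theta^\top\Sigma\theta$ fixed.

If the population SVM is not constant, then $A$ is the support of $\theta$, and conditions 1–4 hold with $\alpha=1$ and with $K$ free of $p$ and $q$. This is verified in Appendix A.5.

### 3.2. Local oracle property

In Theorems 1 and 2, the positive constants $C$, $C_0$ and $c_0$ depend only on $K$, $w$ and $a$. The only requirement linking $n$, $p$, $q$, $\tau$ and $\lambda$ is
$$C_0\,\varepsilon\le\lambda\le\tau/C_0.\tag{2}$$

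**Theorem 1.** In either case, suppose that (2) holds. With probability at least $1-C/N$, there are an oracle estimator $\hat\beta$ and a subgradient $\hat s\in\partial L_n(\hat\beta)$ such that
$$\hat s_{A_0}=0,\qquad\|\hat s\|_\infty\le C\varepsilon\le\lambda/4,\qquad|\hat\beta_j-\beta_j^0|\le|\beta_j^0|/4\quad(j\in A).\tag{3}$$
In particular, $\hat\beta$ is a local minimizer of $Q$.

### 3.3. Global oracle property and convergence of the algorithm

Call $\beta$ *sparse* if at most $c_0n/\log N$ of $\beta_1,\dots,\beta_p$ exceed $\lambda/2$ in absolute value. The following theorem is our main result.

**Theorem 2.** In either case, with probability at least $1-C/N$, the following statements hold simultaneously for all $\lambda$ satisfying (2).

(a) The global minimizers of $Q$ over $\mathbb R^{p+1}$ are exactly the oracle estimators.

(b) Every sparse local minimizer of $Q$ is an oracle estimator.

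(c) Let $\varrho=C(\lambda/\tau+\varepsilon^2/\lambda^2)$, which is at most $1/2$. In every LLA sequence with a sparse starting point, $\beta^{(t)}$ is an oracle estimator for all $t\ge1+\log(n)/\log(1/\varrho)$.

Part (c) needs no localizability condition, since the starting point may be zero or arbitrarily far from $\beta^0$. The parameter $a$ need not be large in comparison with the curvature of $L$.

Some restriction on size is necessary in (b). If $p\ge n$ and $X^*$ has a density, then $n$ covariates separate the sample. A large multiple of the separating vector is then a local minimizer.

### 3.4. Optimality of the signal condition

**Theorem 3.** There are positive constants $K_0$, $c$ and $C$, depending only on $w$, with the following property. Let $K\ge K_0$ and $5\le q\le\min(n,p-1)$, and let $\hat A$ be any selection rule, which may use the value of $q$.

(a) There is a distribution satisfying conditions 1–4 with $\alpha=1$, $|A|=q$ and
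$$\tau\ge c\min\big\{q^{-1/2},\sqrt{\log(p-q)/n}\big\}$$
under which $\Pr(\hat A=A)\le C(p-q)^{-1/4}$.

(b) For each $\alpha\in[1/2,1]$, the same bound holds under some distribution satisfying conditions 1–3 with $|A|=q$ and
$$\tau\ge c\min\big[q^{-1/2},\{q/(n\log q)\}^{(1+\alpha)/2}\big].$$

Conditions 1 and 2 force $\tau=O(q^{-1/2})$; see (5) below. Hence, for $p\ge2n$, the signal requirement in Theorem 2 is optimal up to a constant in the Gaussian case. In the general case with $\alpha\ge1/2$ it is optimal up to a power of $\log n$. Comparing exponents gives the following corollary.

**Corollary 1.** Let $q\asymp n^{c_1}$ and $\log p\asymp n^{c_3}$, and consider the distributions with $\tau\ge n^{-(1-c_2)/2}$, where $c_1,c_3>0$ and $c_1+c_2<1$. Put $c_*=c_3$ in the Gaussian case, and $c_*=\max\{c_3,(1+\alpha)c_1-\alpha\}$ in the general case with $\alpha\ge1/2$.

(a) If $c_2>c_*$, the LLA algorithm started at zero with $\lambda^2=\varepsilon n^{-(1-c_2)/2}$ selects $A$ in a bounded number of steps, with probability tending to 1 uniformly.

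(b) If $c_2<c_*$, the worst-case probability of selecting $A$ tends to 0 for every rule.

In the same notation, the local oracle theorem of Zhang *et al.* (2016) requires $c_2>2c_1+2c_3$.

## 4. Implementation and tuning

Each step (1) is a linear programme, and Theorem 2 allows any choice among its solutions. If the weights in (1) are the same at two successive steps, the sequence can be continued as a constant sequence. By Theorem 2(c), a run from a sparse starting point has then reached an oracle estimator.

The event in Theorem 2 does not depend on $\lambda$, so the conclusions cover any data-driven choice that falls in the range (2). In the Gaussian case, $\lambda=C_0\sqrt{\log(N)/n}$ requires no knowledge of $q$ or $\tau$.

## 5. Discussion

For Gaussian designs, the non-convex penalized SVM selects the true model from order $q\log N$ observations when the signals have comparable size. Under a Lipschitz Hessian alone, every method needs about $q^{3/2}$ observations in the worst case, and the same estimator attains this order up to logarithms.

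Several questions are not settled here. The bounds in the general case differ by logarithmic factors. For $\alpha<1/2$ our only lower bound is the one inherited from $\alpha=1/2$, and it does not match the upper bound. We have not optimized the constants, nor shown that a particular information criterion chooses $\lambda$ in the range (2).

## Appendix A

### A.1. Preliminary bounds

The letters $C$ and $c$ denote positive constants depending only on $K$, $w$ and $a$. We take a constant $\kappa$ sufficiently small and then $C_0$ sufficiently large; $C$ and $c$ do not depend on these choices.

Let $P$ and $P_n$ be the true and empirical laws of $U$. Since $Y=U^\top e_0$, the weight $W$ is a function of $U$. Put
$$S(\beta)=-P\{WU\mathbb 1(U^\top\beta<1)\},$$
and define $S_n$ in the same way from $P_n$. Let $r=1/(2K)$ and $\mathcal B_k=\{\beta\in\mathcal V_k:\|\beta-\beta^0\|\le r\}$.

The one-sided derivatives of $L$ in the directions $\pm e_0$ sum to $P\{W\mathbb 1(U^\top\beta=1)\}$. Thus $P(U^\top\beta=1)=0$ on $\mathcal B_m$, and $S$ gives the gradient there. Further, for $\beta\in\mathcal V_0$ with $\|\beta-\beta^0\|\le r/2$ and $t\le r/2$,
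$$P\{W\mathbb 1(|1-U^\top\beta|\le t)\}=e_0^\top\{S(\beta+te_0)-S(\beta-te_0)\}\le2Kt.$$
For such $\beta$ it follows that
$$P(|1-U^\top\beta|\le t)\le Ct\qquad\text{for all }t>0.\tag{4}$$

We also have
$$r\le\|\beta_A^0\|\le\|\beta^0\|\le C.\tag{5}$$
If the first inequality failed, $\mathcal B_0$ would contain a segment of $\mathbb Re_0$, on which $L$ is piecewise linear. For the last, if $\|\beta^0\|>r$ then convexity gives $1\ge L(0)-L(\beta^0)\ge r\|\beta^0\|/(2K)$.

By (2) and (5), $q/m\le q\varepsilon^2\le C/C_0^4$. For integers $0\le k\le\kappa m$, put
$$\eta_k=\frac{q+(k+1)\log N}{n},\quad\ell_k=\log(1/\eta_k),\quad\rho_k=\eta_k\ell_k^{3/2},\quad\omega_k=2K\sqrt{\ell_k}.$$
Then $\eta_k\le3\kappa$, and $P(|U^\top v|>\omega_k)\le2\eta_k^4$ for unit $v\in\mathcal V_k$. An *$h$-cell* is an intersection of at most $h$ open or closed half-spaces with normals in $\mathcal V_k$.

**Lemma 1.** Under conditions 1 and 2, the following bounds hold outside an event of probability $CN^{-20(k+1)}$. They hold for all $h\ge1$, all $h$-cells $B$, all measurable $E$, and all $V=WU^\top v$ with $v$ a unit vector in $\mathcal V_k$.

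(a) $P_nB\le2PB+Ch\eta_k\ell_k$.

(b) $(P_n+P)(|V|\mathbb 1_E)\le C\sqrt{\ell_k}\,\{(P_n+P)E+\eta_k\}$.

(c) $|(P_n-P)(V\mathbb 1_B)|\le C(\ell_k\sqrt{h\eta_kPB}+h\rho_k)$.

(d) $|(P_n-P)(|V|\mathbb 1_B)|\le\frac12P(|V|\mathbb 1_B)+Ch\rho_k$.

(e) $|v^\top S_n(\beta^0)|\le C\sqrt{\eta_k}$.

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron *et al.*, 2005, theorem 5.1). Suppose that a class of sets cuts at most $\mathcal S$ subsets from any $2n$ points, and let $\zeta=\log(4\mathcal S/\delta)/n$. Then, with probability at least $1-2\delta$, all its members satisfy $PB-P_nB\le2\sqrt{\zeta PB}$ and $P_nB-PB\le2\sqrt{\zeta P_nB}$. Consequently
$$|P_nB-PB|\le2\sqrt{\zeta PB}+4\zeta\le\tfrac12PB+6\zeta.\tag{6}$$
For $h$-cells, Sauer's lemma gives $\mathcal S\le\{N^k(2en/d)^d\}^h$ with $d=q+k+2$. Taking $\delta=2^{-h}N^{-20(k+1)}$ gives $\zeta\le Ch\eta_k\ell_k$ for all $h$ at once. This proves (a).

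The unit spheres of the subspaces that form $\mathcal V_k$ have $\frac12$-nets with at most $N^k5^{q+k+1}$ points in total. Part (e) follows by a union bound, since $v^\top S_n(\beta^0)$ is a centred sub-Gaussian average.

For a net point $v$ and $I\subseteq\{1,\dots,n\}$, condition 1 gives
$$\Pr\Big\{\sum_{i\in I}(U_i^\top v)^2>K^2(|I|\log2+t)\Big\}\le e^{-t}.$$
A union bound over $v$ and $I$ and the Cauchy–Schwarz inequality yield, with $x=|I|/n$,
$$n^{-1}\sum_{i\in I}|U_i^\top v|\le C\sqrt{x\{x\log(e/x)+\eta_k\}}\le C\sqrt{\ell_k}\,(x+\eta_k).$$
The left side is a seminorm in $v$, so the bound extends to all unit $v\in\mathcal V_k$. The population part of (b) follows by truncation at $\omega_k$.

For (c) and (d), write the positive and negative parts of $V$ as $\int_0^\infty\mathbb 1(\pm V>x)\,dx$. For $x\le\omega_k$, apply (6) to the $(h+2)$-cells $B\cap\{Y=y,\ \pm V>x\}$ and integrate. By (a) and (b), the range $x>\omega_k$ contributes at most $C\rho_k$. ∎

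For an oracle estimator $\hat\beta$, optimality provides $\hat s\in\partial L_n(\hat\beta)$ with $\hat s_{A_0}=0$. For any such pair, define the non-negative convex function
$$D(\Delta)=L_n(\hat\beta+\Delta)-L_n^*-\hat s^\top\Delta .$$

**Lemma 2.** On the event of Lemma 1, the following hold.

(a) If $\beta\in\mathcal B_k$, $s\in\partial L_n(\beta)$ and $v\in\mathcal V_k$, then $|v^\top\{s-S_n(\beta)\}|\le C\rho_k\|v\|$.

(b) If $s$ and $s'$ are subgradients at $\beta\in\mathcal B_0$ and $\beta+\Delta\in\mathcal B_k$, then
$$\|\Delta\|^2/(2K)-C\rho_k\|\Delta\|\le(s'-s)^\top\Delta\le2K\|\Delta\|^2+C\rho_k\|\Delta\|.$$

(c) If $J\supseteq A_0$ and $|J\setminus A_0|\le k$, every minimizer of $L_n$ over $\mathbb R^J$ is within $C\sqrt{\eta_k}\le r/16$ of $\beta^0$.

(d) If $u\in\mathcal V_k$ and $\|u\|\le r/2$, then
$$\|u\|^2/(4K)-C\rho_k\|u\|\le D(u)\le K\|u\|^2+C\rho_k\|u\|.$$
Moreover, $L_n^*\ge c$.

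*Proof.* For (a), apply Lemma 1(d) to the $P$-null cell $\{U^\top\beta=1\}$.

For (b), note that
$$\{S_n(\beta+\Delta)-S_n(\beta)\}^\top\Delta=P_n(W|U^\top\Delta|\mathbb 1_B),$$
where $B$, the set on which the two indicators differ, is a disjoint union of two 2-cells. The population version lies in $[\|\Delta\|^2/K,K\|\Delta\|^2]$. Now use Lemma 1(d) and part (a).

By (b) and Lemma 1(e), $L_n$ increases strictly along every ray from $\beta^0$ in $\mathbb R^J$ beyond distance $C\sqrt{\eta_k}$. This proves (c).

Integrating (b) along a segment gives the bounds on $D$. Finally, let $x=r/(2\|\hat\beta\|)$, which is at most 1 by (5). Since $L_n\{(1+x)\hat\beta\}\le(1+x)L_n^*$, we have $L_n^*\ge D(x\hat\beta)\ge c$. ∎

### A.2. Proof of Theorem 1 in the general case

We reveal the sample through a sequence of shrinking bands around the margin. Portnoy and Koenker (1997) used such bands for computation. The independence argument below is an elementary instance of the stopping set property of Poisson processes (see Zuyev, 1999).

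**Lemma 3.** Write $\eta,\ell,\rho,\omega$ for the quantities with $k=1$, and fix a unit vector $v\in\mathcal V_1$. With probability at least $1-CN^{-4}$, every oracle estimator satisfies
$$|v^\top\{S_n(\hat\beta)-S(\hat\beta)\}|\le C\{\sqrt{\log(N)/n}+\eta\ell^4\}.$$

*Proof.* Let $R=\lceil\log_2\ell\rceil$ and $t_*=C_1R\eta\ell^3$, where $C_1$ is a large constant. For small $\kappa$ we have $t_*<1$. Put $t_l=t_*^{1-2^{-l}}$, so that $t_0=1$, $t_l^2=t_*t_{l-1}$ and $t_R\le et_*$.

Fix a finite ordered $\eta$-net of $\{b\in\mathcal V_0:\|b-\beta^0\|\le r/2\}$, and let $g_b=-WU_{A_0}\mathbb 1(U^\top b<1)$. Let $E_0$ be the whole space. For $l=1,\dots,R$, let $b_l$ be the first net point that minimizes the norm of
$$P_n(g_b\mathbb 1_{E_{l-1}^c})+P(g_b\mathbb 1_{E_{l-1}}),\tag{7}$$
and set
$$E_l=E_{l-1}\cap\{|1-U^\top b_l|\le t_l\},\qquad F_l=E_{l-1}\cap\{U^\top b_l<1-t_l\}.$$
The sets $F_l$ are disjoint. Let $F$ be their union, and let $V=WU^\top v$.

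*Step 1: $F$ nearly equals $\{U^\top\hat\beta<1\}$.* Work on the event of Lemma 1. By (4), $E_{l-1}$ is a $2R$-cell of probability at most $Ct_{l-1}$. By Lemma 1(c), the vector (7) therefore differs from $P_ng_b$ in norm by at most
$$C(\ell\sqrt{R\eta t_{l-1}}+R\rho)\le Ct_l/\sqrt{C_1\ell}.$$

Take a net point $b$ within $\eta$ of $\hat\beta$. The indicators in $g_b$ and $g_{\hat\beta}$ differ only if $|1-U^\top\hat\beta|\le\omega\eta$ or $|U^\top(b-\hat\beta)|>\omega\eta$. Hence (4), Lemma 1(a, b) and Lemma 2(a) give $\|P_ng_b\|\le C\rho$.

It follows that $\|P_ng_{b_l}\|\le Ct_l/\sqrt{C_1\ell}$. Lemma 2(b) then gives $\|b_l-\hat\beta\|\le t_l/\omega$, once $C_1$ is fixed large enough.

We have $\mathbb 1_F=\mathbb 1(U^\top\hat\beta<1)$ outside
$$E=E_R\cup\bigcup_{l\le R}\{|U^\top(b_l-\hat\beta)|>t_l\}.$$
Lemma 1(a) gives $(P_n+P)E\le Ct_*$. By Lemma 1(b),
$$|v^\top\{S_n(\hat\beta)-S(\hat\beta)\}+(P_n-P)(V\mathbb 1_F)|\le Ct_*\sqrt\ell\le C\eta\ell^4.\tag{8}$$

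*Step 2: averages over $F$ concentrate as if $F$ were fixed.* Run the same construction with $nP_n$ replaced by a Poisson process $\Pi$ of intensity $nP$. For $|x|\le1$, put
$$Z_l=\exp\big[x\,\Pi(V\mathbb 1_{F_l})-nP\{(e^{xV}-1)\mathbb 1_{F_l}\}\big].$$
Fix possible values of $b_1,\dots,b_l$, which also fixes $E_{l-1}$ and $F_l$. By induction, the event that these values occur is determined by $\Pi$ outside $E_{l-1}$. On that event, so are $Z_1,\dots,Z_{l-1}$.

Since $F_l\subseteq E_{l-1}$, independence over disjoint sets and the Poisson exponential formula show that $Z_l$ has conditional mean 1. Summing over the finitely many values gives $\mathbb E(Z_1\cdots Z_R)=1$.

The function $e^{xV}-1-xV$ is non-negative and has mean at most $Cx^2$. Markov's inequality with $x=\pm\sqrt{\log(N)/n}$ now gives
$$|(\Pi/n-P)(V\mathbb 1_F)|\le C\sqrt{\log(N)/n}$$
except with probability $2N^{-5}$. The process has exactly $n$ points with probability at least $1/(e\sqrt n)$, and conditionally on this it is our sample. Together with (8), this proves the lemma. ∎

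Now let $H=H_{A_0}(\beta^0)$ and $\Delta=\hat\beta-\beta^0$. For $j\in A_0$, put $v_j=H^{-1}e_j$. For $j\notin A_0$, put $v_j=e_j-H^{-1}h_j$, where $h_j$ is the $A_0$-part of column $j$ of $H_{A_0\cup\{j\}}(\beta^0)$. These are fixed vectors in $\mathcal V_1$ of norm at most $1+K^2$.

By condition 3,
$$v_j^\top\{S(\hat\beta)-\hat s\}=\begin{cases}\Delta_j+O(\|\Delta\|^{1+\alpha}),&j\in A_0,\\-\hat s_j+O(\|\Delta\|^{1+\alpha}),&j\notin A_0.\end{cases}$$
Apply Lemmas 2(a) and 3 to the left side for all $j$, and Lemma 2(c) to the remainder. With probability at least $1-C/N$,
$$\|\Delta\|_\infty+\|\hat s\|_\infty\le C\{\sqrt{\log(N)/n}+\eta\ell^4+\eta^{(1+\alpha)/2}\}\le C\varepsilon.$$
In the last step we split $\eta$ into its two summands and used $y\log^4(1/y)\le C\sqrt y$. This proves (3).

In either case, (3) implies that the penalty on $A$ is constant near $\hat\beta$. For nearby $\beta$ we therefore have
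$$Q(\beta)-Q(\hat\beta)\ge\sum_{j\notin A_0}(\lambda/2-|\hat s_j|)|\beta_j|\ge0.\qquad∎$$

### A.3. Proof of Theorem 1 in the Gaussian case

Let $\beta^\perp$ be the projection of $\beta$ on the orthogonal complement of $\mathrm{span}(e_0,\beta^0)$. By (5), there is a scalar $\gamma(\beta)$ such that
$$\beta_j=\gamma(\beta)\beta_j^0+\beta_j^\perp\quad(j\ge1),\qquad|\gamma(\beta)-1|\le\|\beta-\beta^0\|/r.\tag{9}$$
Part (b) of the next lemma supplies curvature below the scale $q/n$. The first step of the proof uses rotational invariance, as El Karoui *et al.* (2013) did for robust regression.

**Lemma 4.** In the Gaussian case, the following hold with probability at least $1-C/N$.

(a) Some oracle estimator and some subgradient at it satisfy $\hat s_{A_0}=0$ and $\|\hat\beta^\perp\|_\infty+\|\hat s\|_\infty\le C\varepsilon$.

(b) For all $1\le k\le\kappa m$, all $J\subseteq\{1,\dots,p\}$ with $1\le|J|\le k$ and all $\beta\in\mathbb R^{p+1}$,
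$$L_n(\beta)-L_n^*\ge c\varepsilon\sqrt k\,\|\beta_J^\perp\|-C\varepsilon^2k-C\varepsilon(\|\beta_{\bar J^c}\|_1+k\|\beta_{\bar J^c}\|_\infty),$$
where $\bar J=A_0\cup J$.

*Proof.* The vector $YG$ has the law of $G$ and is independent of $(Y,T)$. Renaming it $G$, we have $U=Y\nu_0+YT\nu_1+G$.

*Step 1: a fixed submodel.* Fix $k$ and $J$. We claim that, except with probability $CN^{-20k}$, some minimizer $\tilde\beta$ of $L_n$ over $\mathbb R^{\bar J}$ and some $\tilde s\in\partial L_n(\tilde\beta)$ satisfy
$$\tilde s_{\bar J}=0,\qquad\|\tilde\beta_J^\perp\|\le C\varepsilon\sqrt k,\qquad\max_{|I|\le k}\|\tilde s_I\|\le C\varepsilon\sqrt k.\tag{10}$$

Let $\mathcal E=\{b\in\mathbb R^{\bar J}:b=b^\perp\}$. For $b\in\mathcal E$,
$$\min_{\beta^\perp=b}L_n(\beta)=\min_{x_0,x_1}n^{-1}\sum_iW_i\{1-Y_i(x_0+x_1T_i)-G_i^\top b\}_+ .$$
The law of this function of $b$ is invariant under the linear maps of $\mathcal E$ that preserve $b^\top\Gamma b$. Choose $\tilde\beta$ so that $\tilde\beta^\perp$ is the minimizer with the least $b^\top\Gamma b$. Then $\tilde\beta^\perp$ is spherically distributed for this inner product. By Lemma 2(c), $\|\tilde\beta^\perp\|\le C\sqrt{\eta_k}$ with the required probability.

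If $q\le2k\log N$, this already gives the second part of (10). Otherwise $\eta_k\le2q/n$ and $\dim\mathcal E\ge q/2$. The bound for spherical caps then gives, for each unit $v$,
$$\Pr(|v^\top\tilde\beta^\perp|>Kt\|\tilde\beta^\perp\|)\le2e^{-qt^2/4}.$$
Take $t=C\sqrt{k\log(N)/q}$ and a union bound over a $\frac12$-net of the unit sphere of $\mathbb R^J$.

By optimality, there are $\pi_i\in[0,1]$ with $\pi_i(1-U_i^\top\tilde\beta)=(1-U_i^\top\tilde\beta)_+$ such that $\tilde s=-n^{-1}\sum_iW_i\pi_iU_i$ vanishes on $\bar J$. Choose them as measurable functions of the coordinates in $\bar J$ of the sample.

Let $G'$ be the residual from regressing $G$ on $G_{\bar J}$. Each of $Y$, $YT$ and $G_{\bar J}$ is a linear function of $U_{\bar J}$, so $\tilde s=-n^{-1}\sum_iW_i\pi_iG_i'$. The $G_i'$ are independent of those coordinates. Thus $\tilde s$ is conditionally centred Gaussian, with covariance of norm at most $K/n$. A union bound over $I$ completes the proof of (10).

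These choices depend on $J$ only through $\bar J$. Taking $k=1$ and $J=\{j\}$ for all $j\in A$ proves (a).

*Step 2: translation.* Let $x=\varepsilon\sqrt{k/K}$, and let $v$ belong to a $\frac12$-net of the unit sphere of $\mathbb R^J$. Consider the translated sample $\tilde U_i=U_i+xv^\perp$, which has the same labels and weights.

The translation shifts each $G_i$ within the range of $\Gamma$. The likelihood ratio therefore has second moment at most $\exp(Knx^2)=N^k$. By the Cauchy–Schwarz inequality, (10) fails for the translated sample with probability at most $CN^{-9k}$. There are at most $(10N)^k$ pairs $(J,v)$ for each $k$. Hence (10) holds for all the translated samples with probability at least $1-C/N$.

*Step 3: a dual certificate.* Let $\tilde\beta$, $\tilde s$ and $\pi_i$ now refer to one translated sample, and put $\bar\pi=n^{-1}\sum_iW_i\pi_i$. For every $\beta$,
$$L_n(\beta)\ge n^{-1}\sum_iW_i\pi_i(1-U_i^\top\beta)=\bar\pi+\bar\pi x\,v^\top\beta^\perp+\tilde s^\top\beta.\tag{11}$$
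Since $\tilde s^\top\tilde\beta=0$, the number $\bar\pi$ equals the translated hinge loss at $\tilde\beta$. Hence
$$\bar\pi\ge L_n(\tilde\beta)-x\|\tilde\beta_J^\perp\|\ge L_n^*-(\|\hat s_J\|+x)\|\tilde\beta_J^\perp\|\ge L_n^*-C\varepsilon^2k.$$
In particular $\bar\pi\ge c$, by Lemma 2(d) and $\varepsilon^2k\le\kappa$.

Split $\beta_{\bar J^c}$ into blocks of $k$ coordinates in decreasing order of magnitude. Then (10) gives
$$|\tilde s^\top\beta|\le C\varepsilon(k\|\beta_{\bar J^c}\|_\infty+\|\beta_{\bar J^c}\|_1).$$
Choosing the net point with $v^\top\beta^\perp\ge\|\beta_J^\perp\|/2$ in (11) proves (b). ∎

Lemma 4(a), Lemma 2(c) and (9) imply (3). This completes the proof of Theorem 1. ∎

### A.4. Proof of Theorem 2

Work on the events of Theorem 1, of Lemma 1 for all $k\le\kappa m$ and, in the Gaussian case, of Lemma 4. None of them involves $\lambda$. In the manner of Zhang (2013), we show that a measure of selection error contracts. Define
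$$\mathcal M_1(\beta)=\{j\in A:|\beta_j|\le a\lambda\},\qquad\mathcal M_2(\beta)=\{j\notin A_0:|\beta_j|>\lambda/2\},$$
$$\Psi(\beta)=\|\beta^0_{\mathcal M_1(\beta)}\|^2+\lambda^2|\mathcal M_2(\beta)|.$$
The value of $\Psi$ is either 0 or at least $\lambda^2$. Put $C_2=\lceil(48K)^2\rceil$ and $\kappa'=\kappa/(3C_2)$.

**Lemma 5.** Let $F\subseteq A_0^c$ with $|F|\le\kappa'm$, let $O=(A_0\cup F)^c$, and let $0\le\delta\le\kappa'$. If
$$L_n(\beta)+\tfrac12\lambda\|\beta_O\|_1\le L_n^*+\delta,\tag{12}$$
then $\Psi(\beta)\le C(\delta+\varepsilon^2|F|)$.

*Proof.* Let $k=|F|+1+\lfloor\delta/\varepsilon^2\rfloor$ and $k'=C_2k\le\kappa m$. It is enough to prove that $\Psi(\beta)\le C\varepsilon^2k$. The additional term $C\varepsilon^2$ can then be absorbed, because a non-zero $\Psi$ is at least $C_0^2\varepsilon^2$.

*Step 1: localization.* Put $\Delta=\beta-\hat\beta$. By (3) and (12),
$$D(\Delta)+\tfrac14\lambda\|\Delta_O\|_1\le\delta+\|\hat s_F\|\,\|\Delta\|.\tag{13}$$
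Let $t=\min(\|\Delta\|,r/2)$ and suppose that $t>\sqrt\delta$. By convexity, $\Delta'=t\Delta/\|\Delta\|$ also satisfies (13). Since $\delta\le\lambda^2k$ and $\|\hat s_F\|\le\lambda\sqrt k/4$, we obtain $\|\Delta'_{A_0^c}\|_1\le6\sqrt k\,t$.

We use the block decomposition of Candès *et al.* (2006). Write $\Delta'=u+z$, where $u$ keeps the coordinates in $A_0$ and the $k'$ largest of the others. Split $z$ into successive blocks $z_l$ of size $k'$ in decreasing order of magnitude. Then
$$\sigma:=\sum_l\|z_l\|\le\|\Delta'_{A_0^c}\|_1/\sqrt{k'}\le t/(8K).$$
Thus $t/2\le\|u\|\le t$, and $-z$ is a convex combination of vectors in $\mathcal V_{k'}$ of norm $\sigma$. Convexity and Lemma 2(d) give
$$D(\Delta')\ge2D(u/2)-D(-z)\ge t^2/(64K)-C\rho_{k'}t.$$
Comparing this with (13), we obtain
$$t\le C(\sqrt\delta+\|\hat s_F\|+\rho_{k'}),\tag{14}$$
which also holds when $t\le\sqrt\delta$.

Lemmas 1(c) and 2(a, c) and condition 2 give $\|\hat s_F\|\le C\ell_k\sqrt{\eta_k}$. For small $\kappa$, the right side of (14) is therefore at most $r/16$. Hence $\|\Delta\|=t$ and $\|\beta-\beta^0\|\le r/8$.

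*Step 2: the general case.* Here
$$\rho_{k'}\le(q/n)\log^{3/2}(n/q)+C\sqrt{k\log(N)/n}\le C\varepsilon\sqrt k.$$
So (3) and (14) give $\|\Delta\|^2\le C\varepsilon^2k$. For $C_0\ge4a$, we have $|\Delta_j|\ge|\beta_j^0|/2$ on $\mathcal M_1(\beta)$ and $|\Delta_j|>\lambda/2$ on $\mathcal M_2(\beta)$. Thus $\Psi(\beta)\le4\|\Delta\|^2\le C\varepsilon^2k$.

*Step 3: the Gaussian case.* By (9) and step 1, $|\beta_j^\perp|\ge|\beta_j^0|/2$ on $\mathcal M_1(\beta)$ and $|\beta_j^\perp|>\lambda/2$ on $\mathcal M_2(\beta)$.

Let $I$ be any non-empty subset of $\mathcal M_1(\beta)\cup\mathcal M_2(\beta)$ with $|I|\le k$. Apply Lemma 4(b), with $3k$ in place of $k$, to the union $J$ of $F$, $I$ and the indices of the $k$ largest coordinates of $\beta_O$. Its last term is at most $C\varepsilon\|\beta_O\|_1\le\lambda\|\beta_O\|_1/2$ in magnitude. By (12),
$$\|\beta_I^\perp\|^2\le C\varepsilon^2k.$$
If $|I|=k$, the left side would be at least $k\lambda^2/4$, which contradicts (2). So $\mathcal M_1(\beta)\cup\mathcal M_2(\beta)$ has fewer than $k$ elements, and we may take $I$ to be the whole set. This gives $\Psi(\beta)\le C\varepsilon^2k$. ∎

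We first prove (c), with $c_0=\kappa'/2$. A sparse starting point satisfies
$$\Psi(\beta^{(0)})\le C+c_0m\lambda^2\le\kappa'm\lambda^2,$$
because $m\lambda^2\ge C_0^2$.

Suppose that $\Psi(\beta^{(t)})\le\kappa'm\lambda^2$, and put $F=\mathcal M_2(\beta^{(t)})$ and $\mathcal M_1=\mathcal M_1(\beta^{(t)})$. The weights in (1) are at most $\lambda$, are at least $\lambda/2$ on $O$, and vanish on $A\setminus\mathcal M_1$. Comparison with $\hat\beta$ shows that $\beta^{(t+1)}$ satisfies (12) with
$$\delta=\lambda\|\hat\beta_{\mathcal M_1}\|_1\le2(\lambda/\tau)\|\beta^0_{\mathcal M_1}\|^2\le C/C_0\le\kappa'.$$
Lemma 5 gives $\Psi(\beta^{(t+1)})\le\varrho\Psi(\beta^{(t)})$. By induction, $\Psi(\beta^{(t)})<\varrho^tn\lambda^2$. Hence $\Psi(\beta^{(t)})=0$ once $t\ge\log(n)/\log(1/\varrho)$.

At the next step $F$ is empty and $\delta=0$. Then (13) forces $\beta^{(t+1)}\in\mathbb R^{A_0}$ and $L_n(\beta^{(t+1)})=L_n^*$. This proves (c).

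By concavity of the penalty, the objective in (1), plus a constant, lies above $Q$ and equals $Q$ at $\beta^{(t)}$. A local minimizer of $Q$ therefore minimizes its own convex surrogate. It generates a constant LLA sequence, so (b) follows from (c). The same property shows that $Q$ never increases along an LLA sequence.

For (a), Lemma 5 with $F$ empty and $\delta=0$ shows that every oracle estimator has $\Psi=0$. All oracle estimators thus have the same objective value $Q^*=L_n^*+qp_\lambda(a\lambda)$.

Since $p_\lambda(\lambda/2)\ge\lambda^2/4$, any $\beta$ with $Q(\beta)\le1$ has at most $4/\lambda^2\le c_0m$ penalized coordinates above $\lambda/2$, and so is sparse. An LLA sequence from it exists, because each step is a linear programme bounded below. By (c), $Q(\beta)\ge Q^*$. As $Q(0)\le1$, it follows that $Q^*$ is the global minimum. Every global minimizer is then a sparse local minimizer, and (b) applies. ∎

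### A.5. Hessians of Gaussian models

Let $\varphi$ and $\varphi_p$ be the standard normal densities on $\mathbb R$ and $\mathbb R^p$. From now on $G\sim N(0,I_p)$, and we write $\beta=(\beta_0,b)$.

**Lemma 6.** For $y=\pm1$, let $\|\nu_y\|\le R$. Let $\chi_y$ be a function of two unit linear projections of its argument, with $|\chi_y|\le1$ and Lipschitz constant $\Lambda\ge1$ in those projections. Put
$$f(\beta)=\sum_y\mathbb E\big[\chi_y(G)\{1-y\beta_0-(\nu_y+G)^\top b\}_+\big].$$
On the region $|\beta_0|<R$, $1/R<\|b\|<R$, the Hessian of $f$ exists, has norm at most $C_R$ and is $C_R\Lambda$-Lipschitz. If the $\chi_y$ are fixed positive functions of the projections, its eigenvalues are bounded below by a positive constant free of $p$.

*Proof.* Put $t_y=1-y\beta_0-\nu_y^\top b$ and
$$G_y=t_yb/\|b\|^2+(I_p-bb^\top/\|b\|^2)G,$$
which has the law of $G$ given $b^\top G=t_y$. For $v=(v_0,v^*)$, let $Z_y=yv_0+v^{*\top}(\nu_y+G_y)$. Then
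$$v^\top\nabla^2f(\beta)v=\sum_y\|b\|^{-1}\varphi(t_y/\|b\|)\,\mathbb E\{\chi_y(G_y)Z_y^2\}.$$
This is the Hessian formula of Koo *et al.* (2008). It follows here by mollifying the hinge and conditioning on $b^\top G$, since each summand is continuous in $(t_y,b)$.

Every unit projection of $G_y$ is bounded in $L^4$ and is Lipschitz in $\beta$ as an element of $L^4$, with constants depending only on $R$. Hölder's inequality gives both upper bounds.

For the lower bound, write $v^*=xb+v'$ with $v'\perp b$. Then $Z_y$ has variance $\|v'\|^2$ and mean $y(v_0-x\beta_0)+x+v'^\top\nu_y$. Hence $\sum_y\mathbb EZ_y^2\ge c_R\|v\|^2$. As $\mathbb EZ_y^4\le3(\mathbb EZ_y^2)^2$, at least half of $\mathbb EZ_y^2$ comes from the event that the two projections of $G_y$ lie in a sufficiently large fixed square. On that square $\chi_y$ is bounded below. ∎

We can now verify Remark 2. In both models the residual $X^*-\Sigma\theta\theta^\top X^*/(\theta^\top\Sigma\theta)$ is Gaussian and independent of $(Y,\theta^\top X^*)$. Its variance in direction $v$ is $\min_x(v-x\theta)^\top\Sigma(v-x\theta)$.

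By Jensen's inequality, $L$ is minimized at some $(\beta_0,\gamma\theta)$, where $\beta_0$ is bounded and $\gamma$ depends only on $w$ and the fixed parameters. If $\gamma\ne0$, condition 4 follows. Condition 1 is immediate, and Lemma 6, applied after whitening, gives conditions 2 and 3.

### A.6. Proof of Theorem 3

We hide an oscillation along a direction that the data do not determine accurately. Related hidden direction constructions are due to Diakonikolas *et al.* (2017) and Bruna *et al.* (2021), and we use the second-moment method of Ingster and Suslina (2003). The resulting exponent agrees with that for smooth functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021).

*Step 1: the distributions.* Let $\zeta$ have law $\frac12N(1,1)+\frac12N(0,1)$. The function $x\mapsto\mathbb E(1-x\zeta)_+$ is coercive and has derivative $-1/2$ at 0, so it has a minimizer $\gamma>0$.

Fix a smooth probability density $\phi$ supported in $[1,2]$, and put $\psi(x)=\int\phi(t)\sin(tx)\,dt$. This is a Schwartz function with $|\psi|\le1$, $|\psi'|\le2$ and
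$$\int_{-\infty}^0\psi(x)\,dx=-\int t^{-1}\phi(t)\,dt\le-\tfrac12 .$$

Let $\Pr(Y=1)=1-w$. For a unit vector $\mu\in\mathbb R^p$, let $YX^*$ be independent of $Y$, with density
$$\tfrac12\varphi_p(u-\mu)+\tfrac12\varphi_p(u)\{1+\xi\chi(u)\},\qquad\chi(u)=\psi\Big(\frac{\mu^\top u-1/\gamma}{h}\Big)\sin(u_j).\tag{15}$$
We take either $\xi=0$, or $\xi=h^\alpha$ with $\mu_j=0$, $\alpha\ge1/2$ and $h$ at most a small constant. Condition 1 holds for large $K$.

We have $L=\frac12w(1-w)(f_1+f_2+\xi f_3)$. Here $f_1$, $f_2$ and $f_3$ are as in Lemma 6, with $(\chi_y,\nu_y)$ equal to $(1,\mu)$, $(1,0)$ and $(\chi,0)$ respectively.

Consider the ball of radius $\gamma/2$ about $\bar\beta=(0,\gamma\mu)$. For small $\xi$, the Hessian of $L$ has eigenvalues in $[c,C]$ on this ball. Between points at distance $d$ it changes by at most
$$Cd+C\xi\min(1,d/h)\le Cd^\alpha .$$

If $\xi=0$, Jensen's inequality gives $\beta^0=\bar\beta$, and conditions 1–4 hold with $\alpha=1$.

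If $\xi=h^\alpha$, then $\mathbb E\sin G_j=0$ and $\mathbb E(G_j\sin G_j)=e^{-1/2}$ give $\nabla L(\bar\beta)=\sigma e_j$, where
$$\sigma=-w(1-w)e^{-1/2}\xi h\int_{-\infty}^0\psi(x)\varphi(1/\gamma+hx)\,dx\asymp h^{1+\alpha}.$$
Thus $L$ has a unique minimizer $\beta^0$, within $C\sigma$ of $\bar\beta$, and conditions 1–3 hold.

By symmetry, $\beta^0$ has zero intercept and its slope lies in $\mathrm{span}(\mu,e_j)$. Also $\beta^0-\bar\beta=-\sigma\bar H^{-1}e_j$, where $\bar H$ is the average Hessian on the segment joining the two points. Therefore the slope is $\gamma'\mu+\beta_j^0e_j$, with
$$\gamma'\ge\gamma/2,\qquad|\beta_j^0|\ge ch^{1+\alpha}.\tag{16}$$

*Step 2: reduction.* Give the statistician two samples of size $n$, one from each component of (15). A sample of $(Y,X)$ can be simulated from these without knowledge of the parameters.

Let $M=p-q+1$ and $A_j=\{1,\dots,q-1\}\cup\{j\}$ for $q\le j\le p$. Let $\mathbb M_j$ be the law of the two samples, averaged over finitely many distributions with support $A_j$. Suppose that some law $\mathbb M_0$ satisfies $\int(d\mathbb M_j/d\mathbb M_0)^2d\mathbb M_0\le\Xi$ for all $j$. Two applications of the Cauchy–Schwarz inequality give
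$$M^{-1}\sum_j\mathbb M_j(\hat A=A_j)\le M^{-1}\sum_j\sqrt{\Xi\,\mathbb M_0(\hat A=A_j)}\le\sqrt{\Xi/M}.\tag{17}$$

*Step 3: part (a).* Let $\mathbf 1=e_1+\dots+e_{q-1}$ and $x^2=\min\{1/2,\log(M)/(2n)\}$. Take $\xi=0$ and
$$\mu=\sqrt{(1-x^2)/(q-1)}\;\mathbf 1+xe_j.$$
Then $\tau\ge\gamma\min\{(2q)^{-1/2},x\}$. Define $\mathbb M_0$ by deleting $xe_j$ from the mean of the first sample. We may take $\Xi=e^{nx^2}\le\sqrt M$, and (17) proves (a).

*Step 4: part (b).* Let $s=\lfloor(q-1)/2\rfloor$, and let $z$ be uniform on $\{-1,1\}^s$. Put
$$\mu_z=\bar\mu\,\mathbf 1+\frac1{4\sqrt n}\sum_{l=1}^sz_l(e_{2l-1}-e_{2l}),$$
where $\bar\mu>0$ is chosen to make $\|\mu_z\|=1$. Since $q\le n$, the first $q-1$ coordinates of $\mu_z$ are at least $1/(2\sqrt q)$.

Take $h^2=c's/(n\log s)$ with a small constant $c'\le1/48$, and $\xi=h^\alpha$. By (16), $\tau$ has the stated size. Let $\mathbb M_0$ be the mixture over $z$ with $\xi=0$.

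The ratio $d\mathbb M_j/d\mathbb M_0$ is the mean of $\prod_i\{1+\xi\chi_z(G_i)\}$ over the posterior of $z$ given the first sample, where $G_1,\dots,G_n$ is the second sample. Let $z$ and $z'$ be conditionally independent draws from this posterior. Since $\int\chi_z\varphi_p=0$, the second moment equals
$$\Xi=\mathbb E\Big(1+\xi^2\int\chi_z\chi_{z'}\varphi_p\Big)^n.\tag{18}$$

Let $d$ be the number of coordinates in which $z$ and $z'$ differ. The posterior factorizes over $l$, and its $l$th factor depends on a statistic with law $N(z_l/\sqrt8,1)$. Thus the pairs $(z_l,z_l')$ are independent. The probability that $z_l\ne z_l'$ is at least the Bayes error $\Phi(-1/\sqrt8)>1/3$. Hoeffding's inequality gives $\Pr(d\le s/6)\le e^{-s/18}$.

Put $\theta=\mu_z^\top\mu_{z'}=1-d/(4n)$. The characteristic function of $(\mu_z^\top G,\mu_{z'}^\top G)$ at $(t/h,t'/h)$ is
$$\exp\big[-\{(t+\theta t')^2+(1-\theta^2)t'^2\}/(2h^2)\big].$$
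The Fourier transform of $\psi$ is bounded and supported in $1\le|t|\le2$. Integrating first over $t$ and then over $t'$, and using $1-\theta^2\ge d/(4n)$, we find that
$$\Big|\int\chi_z\chi_{z'}\varphi_p\Big|\le Ch\exp\{-d/(8nh^2)\}.$$

When $d>s/6$, the exponential factor is at most $1/s$. Since $\alpha\ge1/2$, we also have $n\xi^2h\le nh^2\le s/\log s$. Substituting in (18),
$$\Xi\le\exp(C/\log s)+\exp(Cs/\log s-s/18).$$
The right side is bounded over $s\ge2$, so (17) proves (b). ∎

## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005) Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.*, **9**, 323–375.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021) Continuous LWE. In *Proc. 53rd ACM Symp. Theory of Computing*.

Candès, E., Romberg, J. and Tao, T. (2006) Stable signal recovery from incomplete and inaccurate measurements. *Communs Pure Appl. Math.*, **59**, 1207–1223.

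Dedieu, A. (2019) Error bounds for sparse classifiers in high-dimensions. arXiv:1810.03081.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symp. Foundations of Computer Science*.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013) On robust regression with high-dimensional predictors. *Proc. Natn. Acad. Sci. USA*, **110**, 14557–14562.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Ass.*, **96**, 1348–1360.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018) I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.*, **46**, 814–841.

Fan, J., Xue, L. and Zou, H. (2014) Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.*, **42**, 819–849.

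Ingster, Y. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-fit Testing under Gaussian Models*. New York: Springer.

Koltchinskii, V. and Zhilova, M. (2021) Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, **57**, 351–386.

Koo, J.-Y., Lee, Y., Kim, Y. and Park, C. (2008) A Bahadur representation of the linear support vector machine. *J. Mach. Learn. Res.*, **9**, 1343–1368.

Pan, X., Sun, Q. and Zhou, W.-X. (2021) Iteratively reweighted $\ell_1$-penalized robust regression. *Electron. J. Statist.*, **15**, 3287–3348.

Peng, B., Wang, L. and Wu, Y. (2016) An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. *J. Mach. Learn. Res.*, **17**, no. 233, 1–26.

Portnoy, S. and Koenker, R. (1997) The Gaussian hare and the Laplacian tortoise. *Statist. Sci.*, **12**, 279–300.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022) High-dimensional quantile regression: convolution smoothing and concave regularization. *J. R. Statist. Soc.* B, **84**, 205–233.

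Zhang, C.-H. (2010) Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, **38**, 894–942.

Zhang, C.-H. and Zhang, T. (2012) A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.*, **27**, 576–593.

Zhang, T. (2013) Multi-stage convex relaxation for feature selection. *Bernoulli*, **19**, 2277–2293.

Zhang, X., Wu, Y., Wang, L. and Li, R. (2016) Variable selection for support vector machines in moderately high dimensions. *J. R. Statist. Soc.* B, **78**, 53–76.

Zou, H. and Li, R. (2008) One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.*, **36**, 1509–1533.

Zuyev, S. (1999) Stopping sets: gamma-type results and hitting properties. *Adv. Appl. Probab.*, **31**, 355–366.
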